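# Exact Inference of Progression Models below the Critical Level of Biological Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic progression networks describe how persistent events, such as the alterations in a tumor, enable one another through noisy AND, OR and XOR relations. Korsunsky, Ramazzotti, Caravagna and Mishra showed that their Polaris score recovers such a network if it has no transitive edges and every single parent is more frequent than its child. Their result also needs faithfulness. We replace these assumptions by one sharp condition on the noise. Suppose that enabled events occur with probability in $[a,b]$ and disabled events with positive probability at most $\epsilon$. If $\epsilon<a(1-b)/(1-a)$, a network without transitive edges is identifiable with neither faithfulness nor temporal priority. At this threshold, identifiability fails on two nodes. For conjunctive networks the same threshold holds on all directed acyclic graphs, while for the other two types no noise level suffices on all graphs. We give a score that converges in these settings and in the original one without knowing $a$, $b$ or $\epsilon$. For bounded degree, we give polynomial time algorithms that use $O(\log n)$ samples on $n$ events. Finally, we determine the minimax sample size for conjunctive networks, in which the cost of a transitive edge is exponential in the number of disjoint paths that bypass it.

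## 1. Introduction

Cross sectional studies record which events have occurred in each patient, but not when. A Bayesian network fitted to such data is usually determined only up to Markov equivalence. This is too little for a progression model, whose content lies in the directions of its edges.

Korsunsky et al. [10] addressed this problem for monotonic progression networks (MPNs) with biological noise, meaning that an event may occur although its canonical causes are absent. Their main theorem states that the Polaris score converges to the exact graph under two conditions: the graph has no transitive edges, and each node with exactly one parent is rarer than that parent. They note that biological noise can destroy the second condition, and they report that the first seemed unnecessary in simulation.

In this paper, we determine how much biological noise an MPN can tolerate before its graph may cease to be identifiable. The answer does not depend on the number of events, the degrees or the logical operators. It leads to a convergence theorem that contains the range of the earlier one and extends it in three directions: to transitive edges, to failures of temporal priority, and to unfaithful distributions. Our second contribution is quantitative. We give algorithms with finite sample guarantees and prove matching lower bounds.

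Section 2 describes the models, and Section 3 reviews current methods and their limits. Section 4 develops the threshold and the score. Section 5 presents the algorithms, and Section 6 their sample complexity. We close with a discussion. All proofs are in the supplementary material that follows the references.

## 2. Model descriptions and structure learning

**2.1. Bayesian networks.** Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ nodes, each carrying a variable $X_v\in\{0,1\}$. The *table* of $v$ has *rows* $f_v(y)=\mathcal P(X_v=1\mid X_{Pa(v)}=y)$. The joint law factorizes as
$$\mathcal P(x)=\prod_{v}p_v(x_v\mid x_{Pa(v)}),\qquad p_v(1\mid y)=f_v(y).$$
A node together with its parents is a *family*. An edge $u\to v$ is *transitive* if another directed path leads from $u$ to $v$. It is *reversible* if some Markov equivalent DAG contains $v\to u$. The law is *faithful* to $G$ if all its conditional independences are d-separations of $G$.

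We write $\mathcal P(v)$ for $\mathcal P(X_v=1)$, $\operatorname{odds}(p)=p/(1-p)$ and $\operatorname{logit}=\log\operatorname{odds}$. The assignment in which only $u$ equals 1 is $e_u$.

**2.2. Monotonic progression networks.** In an MPN [5, 10], each node has an operator that declares some of its rows *positive*:

- AND: the row in which all parents are present;
- OR: the rows in which at least one parent is present;
- XOR: the rows in which exactly one parent is present.

The other rows are *negative*. We count the single row of a root as positive for every operator. There are numbers $\epsilon<a\le b$ such that
$$f_v(y)\le\epsilon\ \text{ on negative rows},\qquad a\le f_v(y)\le b\ \text{ on positive rows}.\tag{1}$$
Within these bounds the rows are arbitrary. Networks that use only AND, only OR or only XOR are CMPNs, DMPNs and XMPNs. We also allow the operator to vary from node to node.

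**2.3. Structure learning.** We observe $M$ independent samples, and hats denote empirical quantities. For a candidate DAG $H$ with maximized log likelihood $LL(H)$, put
$$\mathrm{BIC}(H)=LL(H)-\tfrac{\log M}{2}\dim(H),\qquad \dim(H)=\sum_v2^{|Pa_H(v)|}.$$
The Polaris score is $\mathrm{BIC}(H)+A(H)$, where
$$A(H)=\sum_v\ \sum_{y\text{ negative}}\hat{\mathcal P}(X_{Pa_H(v)}=y)\log\alpha_{vy},\qquad \alpha_{vy}=\frac{\hat\theta_v^+-\hat f_v(y)}{\hat\theta_v^++\hat f_v(y)}.$$
Here $\hat\theta_v^+$ is the frequency of $v$ on its positive rows. Candidates with a negative $\alpha$ are discarded.

## 3. State of the art and insufficiency of current methods

**3.1. Polaris needs each of its assumptions.** Theorem 1 of [10] does not list faithfulness, but it builds on the consistency of BIC for the Markov equivalence class. We read it with that hypothesis, since part (a) below shows that some such hypothesis is required.

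**Proposition 1 (Limits of Polaris).**

*(a) Two different DMPNs can have the same law although both lack transitive edges and have temporal priority at all single parent nodes.*

*(b) Without temporal priority, Polaris can be inconsistent on a faithful chain of three nodes.*

*(c) With one transitive edge, Polaris can be inconsistent on a faithful CMPN that has temporal priority on every edge.* □

Extending the theorem therefore requires a different score. The networks in (b) and (c) are both recovered by the score of Section 4.

**3.2. Later progression methods rely on temporal priority.** CAPRESE [13] and CAPRI [14] have asymptotic guarantees for observational noise, and they orient relations using event frequencies. PMCE [1] searches over mixtures of AND, OR and XOR, with temporal priority built into its prior. Nicol et al. [12] estimate disjunctive networks. We know of no result in this literature that identifies the graph under (1) once temporal priority and faithfulness are dropped.

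**3.3. General structure learning is not sufficient.** Sparsity [15] can replace faithfulness in some cases, but it identifies only an equivalence class. Moreover, an MPN need not be the sparsest representation of its law. Take the CMPN $r\to u\to v$, $r\to v$, with positive rows $1/2$, with $f_u(0)=1/3$, and with $f_v(1,0)=1/6$ and $f_v(0,\cdot)=1/3$ for $(x_r,x_u)$. Then $r$ and $v$ are independent, so $r\to u\leftarrow v$ represents the same law. Optimal rates are known for the equivalence classes of binary polyforests under strong tree-faithfulness [7].

Exact identification is known under equal variances [3], under skewed noise added modulo two [9], and under an entropy condition of Gao and Aragam [6]. None of these covers (1). For a single edge, the condition of [6] requires the root to have smaller entropy than its child. It therefore fails whenever the root has frequency at most $1/2$ and the child is rarer.

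We borrow three algorithmic patterns: building an order from the top [3, 6], recursively deleting nodes from the bottom [8, 11], and searching exhaustively for Markov blankets [2]. The rules that select the next node are specific to this paper.

## 4. Developing the score

**4.1. The critical noise level.** If $v$ has a single parent of frequency $p$, then $\mathcal P(v)\le\epsilon+(b-\epsilon)p$. This map has the fixed point $\epsilon/(1-b+\epsilon)$. Temporal priority holds for parents more frequent than the fixed point and may fail for rarer ones. We ask only that the fixed point lie below $a$.

**Definition 1 (Subcritical noise).** *An MPN is* subcritical *if all its rows are nonzero and (1) holds with*
$$\Delta:=a(1-b)-\epsilon(1-a)>0.$$

A subcritical law is strictly positive. The condition $\Delta>0$ has the equivalent forms
$$\epsilon<\epsilon^*:=\frac{a(1-b)}{1-a},\qquad \frac{\epsilon}{1-b+\epsilon}<a,\qquad \psi:=\frac{\epsilon}{1-b}<\omega:=\operatorname{odds}(a).\tag{2}$$
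For positive rows in $[0.3,0.5]$, it permits noise up to $0.21$. When $a=b<1$, it permits every $\epsilon<a$.

**Definition 2 (Reduced network).** *An MPN is* reduced *if it has no transitive edge and no AND node shares three or more parents with an OR node.*

The second clause is vacuous for CMPNs, DMPNs and XMPNs.

**Theorem 1 (Sharp threshold for exact structure).**

*(a) Two reduced subcritical MPNs with the same law have the same graph, even if their operators and their values of $a,b,\epsilon$ differ.*

*(b) The same holds for two subcritical CMPNs on arbitrary DAGs.*

*(c) For all $0<a<b<1$, both statements fail on two nodes at $\epsilon=\epsilon^*$.*

*(d) Statement (b) fails for DMPNs and for XMPNs at arbitrarily small noise, with $a$ and $b$ fixed.* □

**4.2. A score without a priori knowledge of the parameters.** Given a candidate $H$ and a choice of operators, compute $\hat\Delta$ from the largest empirical negative row (zero if there is none) and the smallest and largest empirical positive rows. Call $H$ *certified* if

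1. every assignment of every family of $H$ occurs in the data, and
2. some choice of operators makes $H$ reduced and gives $\hat\Delta>M^{-1/4}$.

Our score is
$$score(H)=\mathrm{BIC}(H)+\sqrt M\,\mathbb 1\{H\text{ is certified}\}+\sum_{u\to v\in H}\big(\hat{\mathcal P}(u)-\hat{\mathcal P}(v)\big).$$
It ranks candidates on four scales: fit (order $M$), certification ($\sqrt M$), sparsity ($\log M$) and temporal priority (order 1).

**Theorem 2 (Convergence conditions).** *Let the data come from an MPN with graph $G$. In each of the following cases, almost surely $G$ is the unique maximizer of the score over all DAGs for all large $M$.*

*(i) The law is faithful to $G$, and $\mathcal P(u)>\mathcal P(v)$ for every reversible edge $u\to v$. The graph and the noise level are arbitrary.*

*(ii) The network is reduced and subcritical.*

*(iii) The network is a subcritical CMPN on any DAG. In this case condition 2 is replaced by the requirement that $\hat\Delta>M^{-1/4}$ when all operators are AND.* □

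Without transitive edges, every edge into a node with several parents lies in a v-structure and is not reversible. Case (i) thus contains the setting of [10, Theorem 1] and adds transitive edges for all three types. Its proof rests on a theorem of Chickering [4] and on the frequency ordering of [13, 14]. Cases (ii) and (iii) are the main extension, as they assume neither faithfulness nor temporal priority.

## 5. MPN structure learning in polynomial time

Maximizing the score requires a search over DAGs. Below the threshold, two direct algorithms avoid this search.

**5.1. Peeling a reduced network.** For a strictly positive law, let $g_v(x)=\mathcal P(X_v=1\mid X_{V\setminus v}=x)$. Call $u$ and $v$ *linked* if $g_v$ depends on $x_u$. The *blanket* $B(v)$ is the set of nodes linked to $v$. The node $v$ is *simplicial* if the members of $B(v)$ are pairwise linked.

**Lemma 1 (Blankets do not cancel).** *In a reduced subcritical MPN, two nodes are linked if and only if they are adjacent or have a common child.* □

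For $B(v)\neq\emptyset$, regard $g_v$ as a table on $B(v)$ and define
$$\psi^\wedge(v)=\frac{\max_{x\ne\mathbf 1}g_v(x)}{1-\max g_v},\qquad \psi^\vee(v)=\frac{g_v(\mathbf 0)}{1-\max g_v},\qquad m(v)=\min_{u\in B(v)}\operatorname{odds}g_v(e_u)-\psi^\vee(v).$$
The *index* $I(v)$ is $\psi^\vee(v)$ if $m(v)>0$ and $\psi^\wedge(v)$ otherwise. It measures the noise that $v$ would have if it were a sink.

**Lemma 2 (The index separates sinks from roots).** *In a reduced subcritical MPN, with $\psi<\omega$ as in (2):*

*(a) Every sink is simplicial, and every simplicial node is a sink or a root.*

*(b) A sink with a parent has $\psi^\vee\le\psi$, and it has $\psi^\wedge\le\psi$ or $m\ge\omega-\psi$. Hence $I\le\psi$.*

*(c) A root with a child has $\psi^\wedge\ge\omega$, and if $m>0$ it has $\psi^\vee>\omega$. Hence $I\ge\omega$.* □

The algorithm **Peel** repeats one step on the marginal law of the remaining nodes. It selects a node with an empty blanket if there is one, and otherwise a simplicial node of least index. It declares the blanket to be that node's parent set and deletes the node.

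The empirical version takes a bound $d$ on blanket sizes and a confidence level $\delta$. Put
$$\ell_1=(2d+1)\log(2n+1)+\log(2/\delta),\qquad\tau=(\ell_1/M)^{1/4}.$$
Among sets of at most $d$ remaining nodes other than $v$, it estimates $B(v)$ by a smallest $B$ such that
$$|\hat{\mathcal P}(v\mid x_{B\cup B'})-\hat{\mathcal P}(v\mid x_B)|\le\tau\quad\text{for all such sets }B'\text{ and all }x.\tag{3}$$
In the index, it replaces the test $m>0$ by $\hat m>\tau$.

**5.2. Growing a conjunctive network.** Let $[T]$ be the event that all nodes of $T$ are present, and let $N(E)$ be the number of samples in an event $E$. The algorithm **Grow** takes $\delta$, a bound $k$ on the number of parents, and a lower bound $\mu$ on the probabilities $\mathcal P([Pa(v)])$. Put
$$\ell_2=k\log(n+1)+\log(4n/\delta),\qquad w=\sqrt{2\ell_2/(M\mu)}.$$
Starting from $S=\emptyset$, it repeats the following steps, in which $T$ and $T'$ range over subsets of $S$ of size at most $k$.

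1. Among pairs with $v\notin S$ and $N([T])\ge M\mu/2$, choose one maximizing $\hat{\mathcal P}(v\mid[T])$. Keep $v$, and let $L$ be this maximum minus $w$.
2. Call a set $T$ *pure* if $\hat{\mathcal P}(v\mid E)+\sqrt{\ell_2/N(E)}\ge L$ for every event $E=[T]\setminus[T']$ with $N(E)>0$.
3. As the parents of $v$, choose a pure $T$ maximizing $N([T])$, breaking ties by smallest size. Add $v$ to $S$.

Neither algorithm is told $a$, $b$ or $\epsilon$.

## 6. Results on sample complexity

In this section (1) holds with $\Delta>0$, and every negative row is at least $\lambda$, where $0<\lambda\le\min(\epsilon,1-b)$.

**6.1. Reduced networks.**

**Theorem 3 (Logarithmic sample size).** *There is a constant $K=K(d,a,b,\epsilon,\lambda)$ with the following property. For every reduced MPN with blankets of size at most $d$, Peel returns the exact graph with probability at least $1-\delta$ whenever $M\ge K\ell_1$. It runs in time $Mn^{O(d)}$. For $d\ge1$, every method with error probability at most $1/4$ on this class needs $\Omega(\log n)$ samples.* □

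**6.2. The cost of transitive edges.** Let $\kappa(u\to v)$ be the largest number of internally disjoint directed paths from $u$ to $v$, not counting the edge itself. Let $\kappa(G)$ be its maximum over the edges of $G$. The graphs treated in [10] are those with $\kappa(G)=0$.

Let $\mathcal C$ be the class of CMPNs on $n$ nodes that satisfy the bounds above, have at most $k$ parents per node, have $\kappa(G)\le\kappa$, and have $\mathcal P([Pa(v)])\ge\mu$ for all $v$.

**Theorem 4 (Minimax sample size for CMPNs).**

*(a) On $\mathcal C$, Grow runs in time $Mn^{O(k)}$ and returns the exact graph with probability at least $1-\delta$ whenever*
$$M\ge\frac{\ell_2}{\mu}\left(\frac{32}{\Delta^2}+\frac{65}{(1-b)(a-\epsilon)^2\lambda^{\kappa}}\right).$$

*(b) Suppose that $1\le\kappa\le k-2$, $\lambda\le\mu\le a^{\kappa+2}$ and $n\ge\max(64,\,2\log\mu/\log a)$. Every method with error probability at most $1/4$ on $\mathcal C$ needs*
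$$M\ge c\,\frac{\log n}{\mu}\left(\frac1{\Delta^2}+\frac1{\lambda^\kappa}\right),\qquad c=c(a,b,\kappa)>0.\qquad\square$$

By (2), $a-\epsilon>a(b-a)/(1-a)$. Hence, for fixed $a<b$, $k$ and $\delta=1/4$, the two bounds agree up to a constant in the range of (b), simultaneously in $n$, $\mu$, $\Delta$ and $\lambda$. Noise near the threshold hides the direction of an edge. Very low noise hides transitive edges, which become visible only when every bypass has been restarted by a noncanonical cause.

## 7. Discussion and future work

Below $\epsilon^*$, the monotonicity constraints alone determine the graph of a reduced or conjunctive network, and temporal priority and faithfulness can be dropped. The threshold is sharp as a guarantee for the whole class. Individual networks above it can still be learned under further assumptions, as in Theorem 2(i).

Several questions remain. Our subcritical results require nonzero noise. The constant in Theorem 3 comes from compactness and is not explicit, and Peel needs a bound on blankets where a bound on parents might suffice. We do not know whether the second clause of Definition 2 can be removed for mixed networks. Finally, the results are theoretical, and we have not evaluated the algorithms on tumor data.

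# Supplementary material

We use throughout the local Markov property: given its parents, a node is independent of its nondescendants.

## A. Proof of Proposition 1

(a) Let $r$ be a root of frequency $1/2$ with children $c_1,c_2$, each with $f(0)=0.05$ and $f(1)=0.9$. Each child has frequency $0.475<1/2$. Add a common child $v$ of $c_1,c_2$ with
$$f_v(y)=\mathcal P(X_r=1\mid (X_{c_1},X_{c_2})=y).$$
With zero, one and two parents present, these rows have odds $4/361$, $36/19$ and $324$. So this is a DMPN with $\epsilon=0.05$. Given $c_1,c_2$, the nodes $r$ and $v$ are independent and identically distributed. Exchanging them therefore preserves the law, and it reverses every edge.

In (b) and (c) all positive rows equal $1/2$, so the networks are subcritical. Equivalent graphs have the same BIC. It therefore suffices to find an equivalent $H$ whose limiting $\alpha$ values are positive and whose limiting $A(H)$ exceeds $A(G)$.

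(b) Take $r\to u\to v$ with $f_u(0)=1/10$ and $f_v(0)=1/2-h$. All covariances are positive and the law is faithful. We have $\mathcal P(u)=0.3$ and $\mathcal P(v)=1/2-0.7h$. Let $H$ be the reversed chain. In both graphs, the edge between $u$ and $v$ has $\alpha$ of order $h$, and the other edge contributes a constant. As $h\to0$,
$$A(G)=0.7\log h+O(1),\qquad A(H)=0.5\log h+O(1).$$
So $H$ beats $G$ for small $h$.

(c) Take $r\to u\to v$, $r\to v$, with $f_u(0)=2/5$. For $(x_r,x_u)$, let
$$f_v(0,0)=\tfrac12-h,\qquad f_v(0,1)=\tfrac1{10},\qquad f_v(1,0)=\tfrac14.$$
Let $H$ reverse $u\to v$. At $h=0$, the frequencies of $r,u,v$ are $0.5,\,0.45,\,0.3575$. In $H$, the table of $v$ is then $(0.34,\,0.375)$. The table of $u$ at $(x_r,x_v)=00,01,10,11$ is $(6/11,\,2/17,\,2/5,\,2/3)$. Thus all $\alpha$ values of $H$ have positive limits as $h\to0$, whereas $A(G)\to-\infty$.

These tables, together with $\mathcal P(X_u=X_v=1)=0.145\ne\mathcal P(u)\mathcal P(v)$, show that no pair is independent, marginally or given the third node. Faithfulness and temporal priority persist for small $h>0$. □

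## B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For a function $F$ of $(x_u,x_v)$ and other coordinates, put
$$\partial F=F(1,1)+F(0,0)-F(1,0)-F(0,1),$$
and let $J=\partial\log\mathcal P$. This is the change in $\operatorname{logit}g_v$ when $x_u$ goes from 0 to 1. So $u$ and $v$ are linked exactly when $J\not\equiv0$. Only families containing both nodes contribute to $J$. This proves the "only if" direction, for any DAG on which $\mathcal P$ factorizes.

Suppose that $u\to v$. A common child would create a transitive edge, so $J$ is the change in $\operatorname{logit}f_v$ alone. It is positive when the other parents of $v$ are all 1 (for AND) or all 0 (for OR and XOR).

Now suppose that $u$ and $v$ are nonadjacent and that their set $C$ of common children is nonempty. Then
$$J=\sum_{c\in C}\big(x_c\,\partial\operatorname{logit}f_c+\partial\log(1-f_c)\big).$$
Assume $J\equiv0$. Since there are no transitive edges, no member of $C$ is a parent of another. Thus $x_c$ occurs only where displayed, and $\partial\operatorname{logit}f_c\equiv0$ for each $c\in C$. This excludes XOR nodes, for which $\partial\operatorname{logit}f_c<0$ when the other parents are 0.

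Set to 1 the parents, other than $u$ and $v$, of the AND nodes in $C$. Set all remaining coordinates to 0. Then $x_C=0$, and by Definition 2 the other parents of the OR nodes in $C$ are 0. Because $\partial\operatorname{logit}f_c=0$, the odds of $f_c$ at $(x_u,x_v)=00,10,01,11$ have the form $o,\,os,\,ot,\,ost$. Moreover $s,t>1$, since the first value is strictly the smallest for OR and the last is strictly the largest for AND. Now
$$(1+o)(1+ost)-(1+os)(1+ot)=o(s-1)(t-1)>0.$$
Hence $\partial\log(1-f_c)<0$ for every $c\in C$. So $J<0$ at this assignment, a contradiction. □

Lemma 2 rests on the following inequality.

**Lemma 3 (Reversal at a root).** *Let $O>0$ and let $C$ be a finite nonempty set. For $c\in C$, let $z_c>0$ and $0<\psi_c<O$. Put*
$$\xi=\frac{O}{\prod_c(1+\psi_cz_c)},\quad \eta=O\prod_c(1+z_c),\quad \phi=\frac{\xi(1+\eta)}{1+\xi},\quad R_c=(1+z_c)(1+\psi_cz_c).$$
*If $|C|=1$, or if $\xi R_c>\phi$ for all $c$, then $\phi>O$.*

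*Proof.* We first show that $|C|=1$ or $O\le1$. Suppose instead that $|C|\ge2$ and $O>1$. By hypothesis, every $R_c$ exceeds $\rho:=(1+\eta)/(1+\xi)>1$. Hence $\rho^2<\prod_cR_c=\eta/\xi$. Since
$$\eta(1+\xi)^2-\xi(1+\eta)^2=(\eta-\xi)(1-\xi\eta),$$
we obtain $\xi\eta<1$.

On the other hand, choose $c$ with the least $z_c$, and any $c'\ne c$. Then $1+\psi_cz_c<O(1+z_{c'})$, so $\rho<R_c<\eta$. The inequality $\rho<\eta$ is equivalent to $\xi\eta>1$, a contradiction.

In both remaining cases, $\prod_{c\in D}\psi_c<O$ for every nonempty $D\subseteq C$. Expanding the products gives
$$\prod_c(1+\psi_cz_c)-1<O\Big(\prod_c(1+z_c)-1\Big).$$
This says $O/\xi-1<\eta-O$, which rearranges to $O<\phi$. □

**Proof of Lemma 2.** (a) By Lemma 1, the blanket of a sink is its parent set, whose members are pairwise linked. Suppose that $u\to v\to c$. An edge $u\to c$ would be transitive, and so would the edge from $u$ to a common child of $u$ and $c$. Hence $u$ and $c$ are not linked, and $v$ is not simplicial.

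(b) For a sink, $g_v=f_v\le b$ and the row $\mathbf 0$ is negative, so $\psi^\vee\le\psi$. For AND, every row except $\mathbf 1$ is negative, so $\psi^\wedge\le\psi$. For OR and XOR, every row $e_u$ is positive, so $m\ge\omega-\psi$.

(c) Let $r$ be a root with children $C\neq\emptyset$, and put $O=\operatorname{odds}\mathcal P(r)\ge\omega$. Let $Z$ be the set of other parents of these children. There are no transitive edges, so $Z$ contains no descendant of $r$. We have $B(r)=C\cup Z$ and
$$\operatorname{odds}g_r(x_C,x_Z)=O\prod_{c\in C}\frac{p_c(x_c\mid x_r=1,x_Z)}{p_c(x_c\mid x_r=0,x_Z)}.\tag{4}$$
Put $s_c=f_c(\mathbf 0)\le\epsilon$ and $t_c=f_c(e_r)\le b$, and let
$$z_c=t_c/s_c-1,\qquad \psi_c=s_c/(1-t_c)\le\psi<O.$$
At $x_Z=0$, the factor of $c$ in (4) is $1+z_c$ if $x_c=1$, and $1/(1+\psi_cz_c)$ if $x_c=0$. In the notation of Lemma 3, the odds at $x_C=\mathbf 0,\ e_c,\ \mathbf 1$ are therefore $\xi,\ \xi R_c,\ \eta$. Comparing $\max g_r$ with the first and last of these rows gives $\psi^\vee(r)\ge\max(\xi,\phi)$.

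Suppose that $m(r)>0$. Then $\xi R_c>\max(\xi,\phi)$ for every $c$. Since $R_c=\operatorname{odds}(t_c)/\operatorname{odds}(s_c)$, the inequality $R_c>1$ gives $z_c>0$. Lemma 3 now yields $\psi^\vee(r)\ge\phi>O\ge\omega$.

It remains to bound $\psi^\wedge(r)$. If $Z\neq\emptyset$, then $\mathcal P(r)=\mathcal P(r\mid X_Z=0)$ is an average of the values $g_r(x_C,0)$. Some row other than $\mathbf 1$ is therefore at least $\mathcal P(r)$, and $\psi^\wedge(r)\ge O$.

If $Z=\emptyset$, then every $t_c\ge a$, so every $z_c>0$. Fix one child $c$ and set the others to 1 in (4). Apply Lemma 3 to $\{c\}$ with $O'=O\prod_{c'\ne c}(1+z_{c'})$ in place of $O$. This gives
$$\psi^\wedge(r)\ge\frac{g_r(\mathbf 1-e_c)}{1-g_r(\mathbf 1)}>O'\ge\omega.\qquad\square$$

## C. Proof of Theorem 1

(a) By Lemmas 1 and 2, the node selected by Peel is a sink, and its blanket is its parent set. Summing out a sink leaves a reduced network with the same bounds. By induction, Peel returns the graph. With a fixed rule for ties, its output depends only on the law.

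(b) Call $S$ *ancestral* if it contains the parents of its members. Let $S$ be ancestral, $T\subseteq S$ and $v\notin S$. If $v$ has a parent $u\notin S$, the local Markov property gives
$$\mathcal P(v\mid[T])\le\epsilon+(b-\epsilon)\,\mathcal P(u\mid[T]).\tag{5}$$
Choose $v\notin S$ maximizing $p=\mathcal P(v\mid[S])$. Some node outside $S$ has all its parents in $S$, so $p\ge a$. If $v$ had a parent outside $S$, then (5) would give $p\le\epsilon+(b-\epsilon)p$, contradicting (2). Hence $S\cup\{v\}$ is ancestral.

Repeating this step gives a topological order that depends only on the law. An AND table depends on each of its arguments and the law is strictly positive. So the parents of $v$ are exactly the coordinates on which its conditional probability given all predecessors depends.

(c) Take $u\to v$ with $\mathcal P(u)=a$, $f_v(1)=b$ and $f_v(0)=\epsilon^*$. The outcomes $10$ and $01$ both have probability $a(1-b)$. Exchanging the two nodes preserves the law and reverses the edge.

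(d) Take $r\to u\to v$, $r\to v$, and $0<s<2/9$. With $f_v$ a function of $(x_r,x_u)$, let
$$\mathcal P(r)=f_u(1)=f_v(0,1)=\tfrac14,\qquad f_u(0)=s,\qquad f_v(0,0)=\frac{3s}{4(1-s)}.$$
For a DMPN, put $f_v(1,0)=f_v(1,1)=1/4$. For an XMPN, put $f_v(1,0)=(1-s)/3$ and $f_v(1,1)=s$. Both are subcritical with $(a,b,\epsilon)=(1/4,1/3,s)$. Given either value of $X_r$, the outcomes $(X_u,X_v)=10$ and $01$ are equally likely. Exchanging $u$ and $v$ thus changes the graph but not the law. □

## D. Proof of Theorem 2

Say that $H$ *fits* if $\mathcal P$ factorizes on $H$. Let $\hat{\mathcal P}_H$ be the maximum likelihood law on $H$. Up to a term independent of $H$,
$$LL(H)=-M\,\mathrm{KL}(\hat{\mathcal P}\|\hat{\mathcal P}_H).$$
This divergence is a linear combination of marginal entropies, so it is continuous in $\hat{\mathcal P}$. If $H$ does not fit, it has a positive limit. If $H$ fits, it is at most $\mathrm{KL}(\hat{\mathcal P}\|\mathcal P)$, which is almost surely $O(\log\log M/M)$ by the law of the iterated logarithm. Hence eventually every maximizer fits, and the likelihoods of fitting graphs differ by $O(\log\log M)$.

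Let $H$ fit. If $\mathcal P$ is not strictly positive, some assignment of a family of $H$ has probability zero, and $H$ is never certified. Otherwise, $\hat\Delta$ differs from its population value by $o(M^{-1/4})$ for each of the finitely many choices of operators. So eventually $H$ is certified exactly when it carries a subcritical representation of $\mathcal P$ of the permitted kind.

**Cases (ii) and (iii).** By Theorem 1, $G$ is eventually the only certified graph that fits. Its bonus $\sqrt M$ exceeds the remaining $O(\log M)$ differences among fitting graphs.

**Case (i).** We use the following result [4, Theorem 4]. If every d-separation of $H$ is a d-separation of $G$, then $H$ is obtained from $G$ by a sequence of edge additions and reversals of covered edges. An edge $u\to v$ is *covered* if $Pa(v)=Pa(u)\cup\{u\}$. Reversing it preserves both the equivalence class and the dimension.

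By faithfulness, this result applies to every fitting $H$. So the skeleton of $H$ contains that of $G$. Either the skeletons agree and $H$ is equivalent to $G$, or $\dim(H)>\dim(G)$. In the latter case, $\mathrm{BIC}(G)-\mathrm{BIC}(H)\to\infty$. In the former case the BIC values are equal. If $H\ne G$, the last term of the score then favors $G$ in the limit by
$$2\sum_{u\to v\in G,\ v\to u\in H}\big(\mathcal P(u)-\mathcal P(v)\big)>0.$$

It remains to show that no $H\ne G$ carries a reduced subcritical representation. Suppose that one does. Every triangle in a DAG contains a transitive edge, so $H$ has no triangle. By Lemma 1, the ends of any edge of $H$ are linked, so in $G$ they are adjacent or have a common child. A common child would give a triangle in $H$. Hence the skeletons agree, and $H$ is equivalent to $G$.

Among the edges $u\to v$ of $H$ that are reversed in $G$, choose one with $u$ earliest in a topological order of $H$. A parent $u'$ of $u$ in $H$ would give a v-structure $u'\to u\leftarrow v$ in $G$ only. A second parent of $v$ in $H$ would give a v-structure in $H$ only. So in $H$ the node $u$ is a root and the sole parent of $v$. With the bounds of $H$, (2) gives
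$$\mathcal P(v)\le\epsilon+(b-\epsilon)\mathcal P(u)<\mathcal P(u).$$
This contradicts the hypothesis on the reversible edge $v\to u$ of $G$. □

## E. Proof of Theorem 3

All constants here depend only on $d,a,b,\epsilon,\lambda$. Deleting sinks preserves the hypotheses, so it suffices to analyze one step.

First, there is a constant $\beta>0$ such that, for every $u\in B(v)$, flipping $x_u$ changes $g_v$ by at least $\beta$ at some assignment. Indeed, $g_v$ depends continuously on the tables of $v$ and its children, which involve at most $d+1$ nodes. Only finitely many arrangements of these families and their operators occur. For each arrangement, the rows range over a product of the compact intervals $[\lambda,\epsilon]$ and $[a,b]$. By Lemma 1, the largest change is positive at every point of this product, so it has a positive minimum.

By Hoeffding's inequality, with probability at least $1-\delta$, every assignment of at most $2d+1$ nodes has its probability estimated within $\sqrt{\ell_1/M}=\tau^2$. Every factor $p_v$ is at least $\lambda$, so each of these probabilities is at least $\lambda^{2d+1}$. For small $\tau$, all conditional probabilities in (3) thus have error $O(\tau^2)$. The same holds for $\psi^\wedge$, $\psi^\vee$ and $m$ on the true blankets, because $\lambda^{d+1}\le g_v\le1-\lambda^{d+1}$. Since $\tau\le K^{-1/4}$, we can choose $K$ so that all these errors are at most $\tau/2$ and
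$$\tau<\min\big(\beta/4,\ (\omega-\psi)/2\big).$$

The set $B(v)$ then passes (3). If $B$ omits some $u\in B(v)$, take $B'=B(v)$ and two assignments that differ only in $x_u$ and witness the change $\beta$. At one of them the population difference in (3) is at least $\beta/2>2\tau$, so $B$ fails. Hence all blankets are found exactly.

Next, $\hat m>\tau$ implies $m>0$, and $m\ge\omega-\psi$ implies $\hat m>\tau$. By Lemma 2, sinks have estimated index at most $\psi+\tau$, and roots have estimated index at least $\omega-\tau$. So Peel selects a sink. The running time follows by counting the pairs $B,B'$.

For lower bounds we use Fano's inequality in the following form. Let $\mathcal P_1,\dots,\mathcal P_t$, with $t\ge16$, come from networks with distinct graphs, and let $\mathcal P_0$ be any law. A method with error probability at most $1/4$ on each of them needs
$$M\max_i\mathrm{KL}(\mathcal P_i\|\mathcal P_0)\ge\tfrac34\log t-\log2\ge\tfrac12\log t.\tag{6}$$
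Let $\mathcal P_0$ consist of independent roots of frequency $a$. Let $\mathcal P_i$ join the $i$th of $\lfloor n/2\rfloor$ disjoint pairs by an edge with rows $\lambda$ and $a$. Each divergence is at most $\log\frac1{1-a}$, so $M=\Omega(\log n)$. □

## F. Proof of Theorem 4

**Lemma 4 (Cuts).** *Let $u\notin T$, and let $C\subseteq V\setminus\{u\}$ meet every directed path from $u$ to $T$, possibly at its endpoint. Then*
$$\mathcal P(X_u=0\mid[T])\ge(1-b)\lambda^{|C|}.$$

*Proof.* Let $R$ consist of $u$ and the nodes reachable from it by directed paths avoiding $C$. Let $W=V\setminus(R\cup C)$. Then $T\subseteq C\cup W$, and no node of $W$ has a parent in $R$. Fix an assignment $y$ of $C\cup W$. The product $F(y)$ of the factors of $W$ depends only on $y$.

For this $y$, the product of the factors of $R$ is a probability distribution in $x_R$. It gives $x_u=0$ probability at least $1-b$, because $u$ has no parent in $R$. The product of the factors of $C$ lies in $[\lambda^{|C|},1]$. Therefore
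$$\mathcal P(y,X_u=0)\ge(1-b)\lambda^{|C|}F(y)\ge(1-b)\lambda^{|C|}\mathcal P(y).$$
Sum over all $y$ with $y_T=\mathbf 1$. □

**Lemma 5 (A missing parent is visible).** *For a network in $\mathcal C$ and any $T\not\supseteq Pa(v)$, the symmetric difference $D$ of $[T]$ and $[Pa(v)]$ satisfies*
$$\mathcal P(D)\ge(1-b)\lambda^\kappa\mu.$$

*Proof.* Put $\sigma=(1-b)\lambda^\kappa$ and choose $u\in Pa(v)\setminus T$. By Menger's theorem, some $C\subseteq V\setminus\{u,v\}$ with $|C|\le\kappa$ meets every directed path from $u$ to $v$ other than the edge. Define $R$ as in Lemma 4. Then $R\cap Pa(v)=\{u\}$.

If $T\cap R=\emptyset$, Lemma 4 applies to $u$ and $T$, and
$$\mathcal P(D)\ge\sigma\mathcal P([T])+\mathcal P([Pa(v)]\setminus[T])\ge\sigma\mathcal P([Pa(v)])\ge\sigma\mu.$$

Otherwise take $u'\in T\cap R$. It is a proper descendant of $u$ and lies outside $C\cup Pa(v)$. A directed path from $u'$ to $Pa(v)$ avoiding $C$ would end at $u$ and close a cycle. So Lemma 4 applies to $u'$ and $Pa(v)$, and
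$$\mathcal P(D)\ge\mathcal P(X_{u'}=0,\,[Pa(v)])\ge\sigma\mu.\qquad\square$$

**Proof of (a).** Write $\ell=\ell_2$ and $\gamma=a-\epsilon$. We have $\Delta=\gamma(1-a)-a(b-a)\le\gamma$, and the bound on $M$ gives $w\le\Delta/4\le\gamma/4$. There are at most $Q=(n+1)^k$ sets of size at most $k$. With probability at least $1-\delta$, both of the following hold.

- For every $v$ and every event $E$ of the form $[T]$ or $[T]\setminus[T']$ with $N(E)>0$,
$$|\hat{\mathcal P}(v\mid E)-\mathcal P(v\mid E)|\le\sqrt{\ell/N(E)}.$$
Hoeffding's inequality, applied conditionally on $N(E)$, bounds the failure probability by $4nQ^2e^{-2\ell}\le\delta/4$.
- For every event $[Pa(v)]$ and every event $D$ of Lemma 5 with $|T|\le k$, the count is at least half its mean. These means are at least $8\ell$, so the Chernoff bound gives failure probability at most $nQe^{-\ell}=\delta/4$.

Assume both, and assume inductively that $S$ is ancestral.

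*The choice of $v$.* Let $\hat p$ be the maximum in step 1. All estimates compared there have error at most $w$. Some node outside $S$ has all its parents in $S$, so $\hat p\ge a-w$. If the chosen $v$ had a parent outside $S$, then (5) and maximality would give
$$\hat p-w\le\epsilon+(b-\epsilon)(\hat p+w).$$
With $\hat p\ge a-w$, this implies $\Delta=(1-b+\epsilon)a-\epsilon\le2w$, which is false. So $Pa(v)\subseteq S$.

Let $\theta$ be the positive row of $v$. Since $\mathcal P(v\mid[T])\le\theta$ for all $T\subseteq S$, with equality at $T=Pa(v)$, we have $|\hat p-\theta|\le w$. Hence
$$\epsilon+\gamma/2\le L\le\theta.$$

*The choice of parents.* On every event $[Pa(v)]\setminus[T']$ of positive probability, $v$ has conditional probability $\theta$. So $Pa(v)$ is pure.

Let $T\not\supseteq Pa(v)$ be pure, and put $E=[T]\setminus[Pa(v)]$. Since $\mathcal P(v\mid E)\le\epsilon$, purity gives $N(E)=0$ or $\epsilon+2\sqrt{\ell/N(E)}\ge\epsilon+\gamma/2$. In both cases $N(E)\le16\ell/\gamma^2$. By Lemma 5,
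$$N([T])-N([Pa(v)])=2N(E)-N(D)\le\frac{32\ell}{\gamma^2}-\frac{M(1-b)\lambda^\kappa\mu}{2}<0.$$
So $T$ is not chosen. A proper superset of $Pa(v)$ has no larger count and loses any tie. Step 3 therefore returns $Pa(v)$. The running time follows by counting the pairs $T,T'$. □

**Proof of (b).** We first build a node of frequency about $\mu$. Let $j\ge1$ be the largest integer with $a^{j+\kappa+1}\ge\mu$. Take a chain of $j$ nodes with positive rows $a$ and negative rows $\lambda$. By induction along the chain, its last node $g$ has frequency $q$ satisfying
$$\mu a^{-\kappa-1}\le a^j\le q\le a^j+\frac{\lambda}{1-a}\le K'\mu,\qquad K'=a^{-\kappa-2}+\frac1{1-a}.$$
Put $t=\lfloor n/4\rfloor\ge16$. Since $j+\kappa+1\le n/2$, both constructions below fit on $n$ nodes. Unused nodes are isolated roots of frequency $a$. In both constructions $\mathcal P([Pa(v)])\ge a^{j+\kappa+1}\ge\mu$ for every $v$.

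*A hidden transitive edge.* Add a root $u$ with children $c_1,\dots,c_\kappa$. Add nodes $v_1,\dots,v_t$, each with parents $g,c_1,\dots,c_\kappa$. All positive rows are $a$ and all negative rows are $\lambda$. Call the law $\mathcal P_0$, and obtain $\mathcal P_i$ by adding $u$ to the parents of $v_i$. These networks lie in $\mathcal C$.

The conditional law of $v_i$ changes only when $g$ and all of $c_1,\dots,c_\kappa$ are present and $u$ is absent. Hence
$$\mathrm{KL}(\mathcal P_i\|\mathcal P_0)=q(1-a)\lambda^\kappa\,\mathrm{KL}\big(\mathrm{Ber}(\lambda)\|\mathrm{Ber}(a)\big)\le K'\mu\lambda^\kappa\log\tfrac1{1-a}.$$
By (6), $M\ge c_1\log n/(\mu\lambda^\kappa)$ with $c_1=c_1(a,\kappa)>0$.

*A hidden direction.* Instead add $t$ pairs $u_i,v_i$ with $Pa(u_i)=\{g\}$ and $Pa(v_i)=\{g,u_i\}$. When $g$ is absent, all their rows are $\lambda$. When $g$ is present, $u_i$ has probability $a$, and $v_i$ has probability $b$ or $\epsilon$ according to whether $u_i$ is present. Call the law $\mathcal P_0$, and obtain $\mathcal P_i$ by exchanging $u_i$ and $v_i$. These networks have $\kappa(G)=1$ and lie in $\mathcal C$.

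The exchange matters only when $g$ is present, where it swaps two outcomes of conditional probabilities $a(1-b)$ and $(1-a)\epsilon$. Thus
$$\mathrm{KL}(\mathcal P_i\|\mathcal P_0)=q\,\Delta\log\frac{a(1-b)}{(1-a)\epsilon}\le\frac{K'\mu\Delta^2}{a(1-b)-\Delta}.$$
If $\Delta\le a(1-b)/2$, then (6) gives $M\ge c_2\log n/(\mu\Delta^2)$ with $c_2=c_2(a,b,\kappa)>0$. Otherwise $\Delta^{-2}$ is bounded in terms of $a$ and $b$, and an inequality of the same form follows from the first construction. Averaging the two bounds proves (b). □
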